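# mS2PP: Mini-Batch Speedup Beyond √n for Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how far mini-batching can parallelize variance-reduced training of a linear model. For $n$ smooth convex functions with condition number $\kappa$, accelerated methods use $\tilde O(n+\sqrt{n\kappa})$ gradients in $\tilde O(\sqrt\kappa)$ rounds. Both counts are optimal for general functions, so for $\kappa\ge n$ linear speedup ends at mini-batch size $\sqrt n$. We show that this threshold does not apply to linear prediction. For arbitrary data and arbitrary smooth convex losses, our method uses the same number of gradients in $\tilde O(\kappa^{1/3}+\sqrt{\kappa/n})$ rounds. Linear speedup therefore always continues to mini-batch size $n^{2/3}$. For $\kappa\le n^3$ we prove a matching lower bound for randomized gradient methods with bounded queries: with $b$ gradients per round, the optimal number of rounds is $\tilde\Theta(\kappa^{1/3}+(n+\sqrt{n\kappa})/b)$.

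## 1 Introduction

We study regularized empirical risk minimization with a linear predictor,
$$\min_{x\in\mathbb R^d}\{P(x):=f(x)+R(x)\},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\phi_i(a_i^Tx).\tag{1}$$
Examples are least squares, logistic regression and support vector machines with the squared hinge loss. We work under two assumptions.

**Assumption 1.** Each $a_i$ is a unit vector, and each $\phi_i:\mathbb R\to\mathbb R$ is convex with an $L$-Lipschitz derivative. The function $R$ is proper, closed and convex.

Normalizing $a_i$ loses no generality, since its length can be absorbed into $\phi_i$. Thus $L$ is the usual smoothness constant of $f_i$.

**Assumption 2.** $P$ is $\mu$-strongly convex, where $0<\mu\le L$.

Let $\kappa=L/\mu$, let $x_*$ be the minimizer, and let $P_*=P(x_*)$. A method is given $R$, $L$, $\mu$, a point $x_0$ and a bound $\Delta\ge P(x_0)-P_*$. In one *round* it submits a list of queries $(i,x)$ and receives the gradients $\nabla f_i(x)$. Its *work* is the total number of queries. The notation $\tilde O$ hides logarithmic factors.

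**Related work.** Konečný, Liu, Richtárik and Takáč [1] showed that the semi-stochastic method mS2GD can use mini-batches without extra work, up to a threshold. Acceleration raised the threshold. The methods of [2, 3] need work $\tilde O(n+\sqrt{n\kappa})$ and $\tilde O(\sqrt\kappa)$ rounds, which matches the lower bounds for general smooth $f_i$ [4, 5]. However, the functions that force $\sqrt\kappa$ rounds are not of the form (1).

For linear prediction, larger mini-batches are known to help when the data matrix has small spectral norm [6]. With Hessian information they also help near the solution [7, 8].

The exponent $1/3$ is known for methods that process all the data in every round. It follows from the classical analysis of conjugate gradients for least squares [9], and from ball acceleration for logistic regression [10]. Ball acceleration has also been combined with Gaussian smoothing in parallel nonsmooth optimization [11, 12], where the bounds depend polynomially on $d$.

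**Our Contributions.** We develop mS2PP, a mini-batch semi-stochastic proximal point method. For $\kappa\le n^3$, and without logarithmic factors, it compares with earlier methods as follows.

| Method | Rounds | Work | Work per round at $\kappa=n$ |
|---|---|---|---|
| mS2GD [1] | $\kappa$ | $n+\kappa$ | $1$ |
| Katyusha [2] | $\sqrt\kappa$ | $n+\sqrt{n\kappa}$ | $n^{1/2}$ |
| Ball acceleration, logistic loss [10] | $\kappa^{1/3}$ | $n\kappa^{1/3}$ | $n$ |
| **mS2PP (Theorem 1)** | $\kappa^{1/3}$ | $n+\sqrt{n\kappa}$ | $n^{2/3}$ |
| **Lower bound (Theorem 2)** | $\kappa^{1/3}$ | $n+\sqrt{n\kappa}$ | |

We know of no earlier method that keeps the work of Katyusha and improves polynomially on $\sqrt\kappa$ rounds for all problems (1). The result is global. It requires no condition on the spectrum of the data and no smoothness beyond Assumption 1. With the L2 regularizer, the gain also holds for parallel running time when all arithmetic is counted (Corollary 1).

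Several ingredients are borrowed:

- The momentum and the random snapshots follow [2, 13].
- The stability analysis of a mini-batch proximal step follows [14].
- Bounding the movement of an accelerated proximal method, and using a stable Hessian on small balls, come from [15, 10].
- Following a regularization path with subsampled Hessians appears in [16].
- The lower bound uses the hidden-chain technique of [4, 5, 17].

The new steps are a movement bound that survives variance-reduced sampling, and a smoothing that produces stable curvature from a few gradient queries.

## 2 Proximal Algorithms and Smoothing

For a convex function $F$, let $\operatorname{prox}_F(y)=\arg\min_u\{F(u)+\frac12\|u-y\|^2\}$. Fix $q\ge1$ and put $\lambda=L/q$. The accelerated proximal point method halves the error with $K\approx\sqrt{\kappa/q}$ steps of the form $x_{k+1}=\operatorname{prox}_{P/\lambda}(y_k)$. In general each step costs $\sqrt q$ rounds, and nothing is gained.

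However, these steps are short: $\sum_k\|x_{k+1}-y_k\|^2\lesssim q\Delta/L$. Moreover, a function of one variable can be altered by $O(\Delta)$ so that its curvature is nearly constant over distances $r\approx\sqrt{\Delta/L}$. A step of length $D$ then costs about $1+D/r$ rounds. The total is about $K+\sqrt{Kq}$, which is of order $\kappa^{1/3}$ for $q=\kappa^{1/3}$.

We now define the altered losses. Let
$$J=\lceil\log_2 2q\rceil,\qquad \sigma=\tfrac1{10}\sqrt{\Delta/L},\qquad r=\frac{\sigma}{J+2}.$$
Let $\pi_l$, for $|l|\le J$, be weights proportional to $2^{-|l|}$ that sum to one. Define
$$\chi_i(t)=\operatorname{median}\{\phi_i'(t-\sigma),\,0,\,\phi_i'(t+\sigma)\},\qquad \psi_i'(jr)=\sum_{|l|\le J}\pi_l\,\chi_i((j+l)r)\quad(j\in\mathbb Z).\tag{2}$$
Extend $\psi_i'$ linearly between grid points. Let $\psi_i$ be an antiderivative of $\psi_i'$, and let $\psi_i''$ be the right derivative of $\psi_i'$. Put $g_i(x)=\psi_i(a_i^Tx)$ and $g=\frac1n\sum_i g_i$.

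**Lemma 1.** *Each $g_i$ is convex and $L$-smooth. In addition:*

*(a) If $|s-t|\le r$, then $\psi_i''(s)+\lambda\le2(\psi_i''(t)+\lambda)$.*

*(b) For all $x$, we have $|g(x)-g(x_*)-f(x)+f(x_*)|\le\frac12(P(x)-P_*)+\frac{\Delta}{16}$.*

*(c) For any $c\in\mathbb R^d$, the gradient of $g_i$ on the ball of radius $r$ around $c$ is determined by $O(J)$ queries to $\nabla f_i$. These take two rounds and lie within distance $2\sigma$ of $c$.*

We call the operation in (c) a *probe* of $i$ at $c$. It needs no prior knowledge of $a_i$. All proofs are in Section 5.

## 3 Mini-batch S2PP

The method has one free parameter $q$, with $1\le q\le\min\{\kappa^{1/3},n\}$. The others are
$$\nu=\frac\mu{16},\qquad \theta=\sqrt{\frac\nu\lambda}=\frac14\sqrt{\frac q\kappa},\qquad \beta=\frac12\sqrt{\frac qn},\qquad p=\beta+\frac\theta2,$$
$$B=\lceil64\sqrt{nq}\,\rceil,\qquad K=\lceil20/\theta\rceil,\qquad \delta=\theta r/2.$$
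In particular, $\theta\le\frac14$ and $\beta\le\frac12$.

A *phase* started at $x_0$ approximately minimizes
$$G=g+Q,\qquad Q(u)=R(u)+\tfrac\nu2\|u-x_0\|^2.$$
For a list $A$ of $B$ indices, let $g_A=\frac1B\sum_{i\in A}g_i$. Given a snapshot $w$, the semi-stochastic estimate of $G$ is
$$G_A(u)=g_A(u)+(\nabla g(w)-\nabla g_A(w))^Tu+Q(u).\tag{3}$$

> **Algorithm 1: one phase of mS2PP**
>
> 1. **Input:** $x_0$, $\Delta$, $q$. Set $z_0=w_0=x_0$ and compute $\nabla g(w_0)$.
> 2. **For** $k=0,\dots,K-1$:
>    - Set $y_k=\theta z_k+\beta w_k+(1-\theta-\beta)x_k$.
>    - Draw a list $A$ of $B$ independent uniform indices, and form $G_A$ with $w=w_k$.
>    - Use Algorithm 2 to find $x_{k+1}$ within distance $\delta$ of $\bar x_{k+1}:=\operatorname{prox}_{G_A/\lambda}(y_k)$.
>    - Set $z_{k+1}=\big(z_k+(x_{k+1}-y_k)/\theta+\theta x_{k+1}\big)/(1+\theta)$.
>    - With probability $p$, set $w_{k+1}=x_{k+1}$ and compute $\nabla g(w_{k+1})$. Otherwise set $w_{k+1}=w_k$.
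> 3. **Return** $\operatorname{prox}_{Q/L}(w_K-\nabla g(w_K)/L)$.

The full method runs $\lceil\log_2(1/\epsilon)\rceil$ phases. Each phase starts from the previous output, with $\Delta$ halved.

The inner loop follows the minimizers $u(\gamma)$ of
$$F_\gamma(u)=G_A(u)+\tfrac\gamma2\|u-y\|^2$$
as $\gamma$ decreases from $L$ to $\lambda$. It uses the following *local model* of $F_\gamma$ at a point $c$. With $t_i=a_i^Tc$, keep $\psi_i'$ on $[t_i-r,t_i+r]$ and continue it outside this interval with slope $\psi_i''(t_i)$. This changes only the term $g_A(u)$ in (3). One probe of each $i\in A$ at $c$ determines the model.

> **Algorithm 2: the proximal step**
>
> 1. **Input:** $G_A$, $y$. Set $\gamma=L$.
> 2. Starting from $y$, take proximal gradient steps on $F_L$, with proximal term $Q$ and stepsize $1/(2L)$, until a step has length at most $\delta$. Call the last point $c$.
> 3. **While** $\gamma>\lambda$:
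>    - Set $\gamma\leftarrow\max\big\{\lambda,\ \gamma\big/\big(1+\frac{r}{2\|c-y\|+2r}\big)\big\}$.
>    - Probe every $i\in A$ at $c$, and form the local model of $F_\gamma$.
>    - Replace $c$ by a point within distance $\delta$ of the minimizer of the model.
> 4. **Return** $c$.

Minimizing the model requires no queries. Lemma 2 below does it with logarithmically many proximal gradient steps, in a metric of the form $\gamma I$ plus a matrix of rank $\tilde O(q)$.

## 4 Complexity Result

Write $\ell=\log(2\kappa)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $1\le q\le\min\{\kappa^{1/3},n\}$ and $0<\epsilon\le\frac12$. The output $x$ of mS2PP satisfies $\mathbf E[P(x)-P_*]\le\epsilon\Delta$. In expectation, the method uses*
$$O\Big(\sqrt{\kappa/q}\;\ell^2\log\tfrac1\epsilon\Big)\ \text{rounds}\qquad\text{and}\qquad O\Big((n+\sqrt{n\kappa})\,\ell^3\log\tfrac1\epsilon\Big)\ \text{work}.$$
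*The largest admissible $q$ gives $\tilde O(\kappa^{1/3}+\sqrt{\kappa/n})$ rounds.*

**Remark 1.** Suppose $P$ is merely convex and has a minimizer within distance $D$ of $x_0$. Adding $\frac{\varepsilon}{2D^2}\|x-x_0\|^2$ to $R$ gives absolute error $\varepsilon$ with $\kappa=LD^2/\varepsilon$. So, as long as $\kappa\le n^3$, the error after $T$ rounds is $\tilde O(LD^2/T^3)$, compared with $LD^2/T^2$ for accelerated gradient descent.

For a general $R$, a proximal step in a non-Euclidean metric may be expensive. For the L2 regularizer it is a small linear system. In the next statement, a real arithmetic operation and an evaluation of $\phi_i'$ have unit cost. Let $\omega\in(2,3]$ be such that $m\times m$ matrices can be multiplied with $O(m^\omega)$ operations in depth $O(\log m)$.

**Corollary 1.** *Let $R=\frac\mu2\|\cdot\|^2$ and $q=\min\{\kappa^{1/3},n^{1/(2\omega-3)}\}$. In expectation, mS2PP uses*
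$$\tilde O\big(d(n+\sqrt{n\kappa})\big)\ \text{operations}\qquad\text{and}\qquad \tilde O\big(\kappa^{1/3}+\sqrt\kappa\,n^{-1/(4\omega-6)}\big)\ \text{parallel depth}.$$

With ordinary matrix multiplication ($\omega=3$) and $\kappa\le n$, this is $\tilde O(nd)$ operations in depth $\tilde O(\kappa^{1/3})$. With $\omega=2.38$, the depth remains $\tilde O(\kappa^{1/3})$ for all $\kappa\le n^{1.7}$.

### 4.1 Mini-batch speedup

Now allow at most $b$ queries per round. Call a randomized method *bounded* if its queries and output lie within distance $\Gamma\sqrt{\Delta/\mu}$ of $x_0$. Here $\Gamma$ may depend arbitrarily on $n$, $\kappa$ and $b$, but not on $d$.

Let $T(b)$ be the least number of rounds in which some bounded method achieves $P(x)-P_*<\Delta/2$ with probability at least $2/3$, on every instance in every dimension.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $b\ge1$ and $1\le\kappa\le n^3$,*
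$$c_1\Big(\kappa^{1/3}+\frac{n+\sqrt{n\kappa}}b\Big)\ \le\ T(b)\ \le\ c_2\,\ell^3\Big(\kappa^{1/3}+\frac{n+\sqrt{n\kappa}}b\Big).$$
*The lower bound also holds if queries return function values.*

Up to logarithmic factors, the speedup is therefore linear until
$$b_*=\frac{n+\sqrt{n\kappa}}{\kappa^{1/3}}\ \ge\ n^{2/3},$$
and stops there. This threshold exceeds the one for general smooth functions by the factor $\kappa^{1/6}$, and it reaches order $n$ at $\kappa=n^3$.

**Remark 2.** Like those in [4, 5], the lower bound concerns oracle methods. It does not apply to algorithms that read the vectors $a_i$ directly. We make no optimality claim for $\kappa>n^3$ or for the logarithmic factors.

## 5 Proofs

We repeatedly use that a convex $L$-smooth function $F$ satisfies
$$F(u)\ge F(x)+\nabla F(x)^T(u-x)+\tfrac1{2L}\|\nabla F(u)-\nabla F(x)\|^2.\tag{4}$$

### 5.1 Proof of Lemma 1

We drop the index $i$. The function $\chi$ is nondecreasing and $L$-Lipschitz, being a median of three such functions. Let $\alpha_j\in[0,L]$ be its average slope on $[jr,(j+1)r]$. The slope of $\psi'$ on this interval is $s_j=\sum_l\pi_l\alpha_{j+l}\in[0,L]$. This gives convexity and smoothness.

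(a) Neighbouring weights differ by a factor of two, and $\pi_{\pm J}\le2^{-J}\le1/q$. Hence $s_{j\pm1}\le2s_j+\lambda$, which is the claim.

(b) The value $\psi'(t)$ is a convex combination of values of $\chi$ at points within $(J+1)r\le\sigma$ of $t$. Therefore
$$\phi'(t-2\sigma)\le\psi'(t)\le\phi'(t+2\sigma).$$
For $s<t$, the upper bound gives
$$\int_s^t(\psi'-\phi')\le\int_0^{2\sigma}\big(\phi'(t+u)-\phi'(s+u)\big)\,du\le2\sigma|\phi'(t)-\phi'(s)|+2L\sigma^2.$$
The lower bound gives the same estimate for $\int_s^t(\phi'-\psi')$.

By (4) and the optimality of $x_*$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x_*)\|^2\le2L(P(x)-P_*).$$
Averaging over $i$ thus bounds the left side of (b) by
$$2\sigma\sqrt{2L(P(x)-P_*)}+2L\sigma^2\le\tfrac12(P(x)-P_*)+6L\sigma^2.$$
Finally, $6L\sigma^2\le\Delta/16$.

(c) Let $t=a^Tc$, and query $\nabla f_i(c)=\phi'(t)a$. If it vanishes, then $\chi=0$ on $[t-\sigma,t+\sigma]$. Hence $\psi'=0$ on $[t-r,t+r]$, and $a$ is not needed.

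Otherwise the answer reveals $a$ up to sign. The sign is immaterial, since replacing $(a,\phi(t))$ by $(-a,\phi(-t))$ leaves $\nabla g_i$ unchanged. By (2), $\psi'$ on $[t-r,t+r]$ depends only on the values $\phi'(jr)$ with $|jr-t|\le2\sigma$. A second round obtains these by querying the points $c+(jr-t)a$. ∎

### 5.2 The inner loop

We use the following form of the matrix Chernoff bound [18, Theorem 1.1]. Take $m$ independent positive semidefinite matrices of order at most $n$, each with mean $I$ and norm at most $\rho$. Their average has spectrum in $[\frac12,2]$, except with probability at most $2ne^{-m/(8\rho)}$.

**Lemma 2.** *Let $\gamma\ge\lambda$ and $\|c-u(\gamma)\|\le r$. Then $u(\gamma)$ minimizes the local model of $F_\gamma$ at $c$. A point guaranteed to be within $\delta$ of $u(\gamma)$ can be found with an expected $O(\ell)$ proximal gradient steps on the model. Each step uses a metric that is a multiple of $I$ plus at most $m=\lceil16q\ln4n\rceil$ rank-one terms.*

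*Proof.* The smooth parts of the model and of $F_\gamma$ have the same gradient on the ball of radius $r$ around $c$. So $u(\gamma)$ satisfies the optimality condition of the model.

Write the model as $S+Q$, and put
$$H=\gamma I+\frac1B\sum_{i\in A}\psi_i''(t_i)a_ia_i^T.$$
For any $u,u'$ we have $\nabla S(u)-\nabla S(u')=H'(u-u')$, where $H'$ has the same form as $H$, with secant slopes in place of $\psi_i''(t_i)$. Since $\gamma I\succeq\frac\lambda B\sum_{i\in A}a_ia_i^T$, Lemma 1(a) gives $\frac12H\preceq H'\preceq2H$.

Draw $m$ independent uniform entries of $A$, and let $M$ be the average of the corresponding matrices $\gamma I+\psi_i''(t_i)a_ia_i^T$. Each has mean $H$ and lies between $\gamma I$ and $2q\gamma I\preceq2qH$. Conjugate by $H^{-1/2}$ and apply the Chernoff bound on the span of the $a_i$. On its orthogonal complement, $M=H$. With probability at least $\frac12$ we obtain $\frac12H\preceq M\preceq2H$, and hence $\frac14M\preceq H'\preceq4M$ for all $u,u'$.

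In that event, the map
$$u\mapsto\arg\min_v\{\nabla S(u)^Tv+2(v-u)^TM(v-u)+Q(v)\}\tag{5}$$
contracts the $M$-norm by the factor $15/16$. Indeed, $I-\frac14M^{-1}H'$ does so, and the proximal map in this metric is nonexpansive. After $j$ steps from $c$, the Euclidean distance to $u(\gamma)$ is at most $\sqrt{2q}\,(15/16)^jr$. This is at most $\delta/(4q)$ for some $j=O(\ell)$.

To certify the result, let $\mathcal T$ be the Euclidean proximal gradient map of the model with stepsize $1/(L+\gamma)$. It contracts distances by the factor $1-1/(2q)$, so
$$\tfrac12\|u-\mathcal Tu\|\le\|u-u(\gamma)\|\le2q\|u-\mathcal Tu\|.$$
Accept $u$ if $\|u-\mathcal Tu\|\le\delta/(2q)$. Otherwise restart from $c$ with a new $M$. Every accepted point is within $\delta$ of $u(\gamma)$, and each trial is accepted with probability at least $\frac12$. ∎

**Lemma 3.** *Let $D=\|u(\lambda)-y\|$. Algorithm 2 returns a point within $\delta$ of $u(\lambda)$. It probes the list $A$ at $O(\ell(1+D/r))$ points, all within distance $2D+\delta$ of $y$.*

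*Proof.* Let $\gamma'<\gamma$, $u=u(\gamma)$ and $u'=u(\gamma')$. We have $\gamma(y-u)\in\partial G_A(u)$ and $\gamma'(y-u')\in\partial G_A(u')$. Monotonicity of $\partial G_A$ gives
$$\gamma'\|u'-u\|^2\le(\gamma-\gamma')(u-y)^T(u'-u).$$
It follows that
$$\|u-y\|\le\|u'-y\|,\qquad\|u'-u\|\le(\gamma/\gamma'-1)\|u-y\|.\tag{6}$$
In particular, $\|u(\gamma)-y\|\le D$ for all $\gamma\ge\lambda$.

The smooth part of $F_L$ is $L$-strongly convex and $2L$-smooth. So each iteration of Step 2 at least halves the distance to $u(L)$. That step ends after $O(\log(2+D/\delta))=O(\ell+D/r)$ iterations, with $\|c-u(L)\|\le\delta$.

Suppose $\|c-u(\gamma)\|\le\delta$ at the start of an iteration of Step 3. Then $\|u(\gamma)-y\|\le\|c-y\|+r$. By (6), the update of $\gamma$ moves the minimizer by at most $r/2$. Since $\delta\le r/2$, Lemma 2 applies and restores the invariant.

Every iteration of Step 3 except the last divides $\gamma$ by at least $1+r/(2D+4r)$. As $L/\lambda=q$, there are $O((1+D/r)\log2q)$ iterations. ∎

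### 5.3 The outer loop

The point $\bar x_{k+1}$ depends on the sample $A$, so $G_A(\bar x_{k+1})$ is a biased estimate of $G(\bar x_{k+1})$. We first bound this bias. Define
$$V(u)=\frac1B\sum_{i\in A}\|\nabla g_i(\bar x_{k+1})-\nabla g_i(u)\|^2.$$
In Lemmas 4 and 5, expectations are conditional on the history before iteration $k$.

**Lemma 4.** $\mathbf E[G(\bar x_{k+1})-G_A(\bar x_{k+1})]\le\dfrac8{\lambda B}\,\mathbf E\,V(w_k)$.

*Proof.* Put $\tilde g_i(u)=g_i(u)-\nabla g_i(w_k)^Tu$ and $x=\bar x_{k+1}$. Replace the first index $i$ of $A$ by an independent uniform index $i'$, and let $x'$ be the resulting proximal point. Set
$$\Xi=\tilde g_i(x')-\tilde g_i(x)+\tilde g_{i'}(x)-\tilde g_{i'}(x').$$
By exchangeability, the bias equals $\mathbf E[\tilde g_{i'}(x)-\tilde g_i(x)]=\frac12\mathbf E\,\Xi$.

The two proximal objectives are $\lambda$-strongly convex and differ by $(\tilde g_i-\tilde g_{i'})/B$. Comparing each at the two minimizers gives $\lambda B\|x-x'\|^2\le\Xi$.

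Let $\alpha=\|\nabla\tilde g_i(x)\|+\|\nabla\tilde g_{i'}(x')\|$. Smoothness and $\lambda B\ge2L$ give
$$\Xi\le\alpha\|x-x'\|+L\|x-x'\|^2\le\alpha\sqrt{\Xi/(\lambda B)}+\Xi/2.$$
Thus $\Xi\le4\alpha^2/(\lambda B)$. By exchangeability again, $\mathbf E\,\alpha^2\le4\,\mathbf E\,V(w_k)$. ∎

Let $x_\circ$ minimize $G$, and write $e(x)=G(x)-G(x_\circ)$. The potential is stated in terms of the exact proximal points. Set $\bar x_0=\bar w_0=x_0$. Let $\bar w_{k+1}=\bar x_{k+1}$ when the snapshot is updated, and $\bar w_{k+1}=\bar w_k$ otherwise. Define $\bar z_k$ by
$$y_k=\theta\bar z_k+\beta\bar w_k+(1-\theta-\beta)\bar x_k.$$
By Lemma 3,
$$\|x_k-\bar x_k\|\le\delta,\qquad\|w_k-\bar w_k\|\le\delta,\qquad\|z_k-\bar z_k\|\le\delta/\theta.$$
Put $D_k=\|\bar x_{k+1}-y_k\|$ and
$$\Psi_k=(1-p)\,e(\bar x_k)+e(\bar w_k)+(1+\theta)\tfrac\nu2\|\bar z_k-x_\circ\|^2.$$

**Lemma 5.** $\mathbf E\big[\Psi_{k+1}+\frac\lambda2D_k^2\big]\le\big(1-\frac\theta4\big)\Psi_k+\frac{\theta\Delta}{144}$.

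*Proof.* Write $x=\bar x_{k+1}$ and $\xi=x-y_k$, so that $-\lambda\xi\in\partial G_A(x)$. By (4) and the strong convexity of $Q$, every $u$ satisfies
$$G_A(x)\le G_A(u)-\lambda\xi^T(x-u)-\tfrac1{2L}V(u)-\tfrac\nu2\|x-u\|^2.\tag{7}$$
Average (7) over $u=x_\circ,\bar w_k,\bar x_k$ with weights $\theta,\beta,1-\theta-\beta$. Since $\nu=\lambda\theta^2$, the linear terms add up to
$$-\lambda\xi^T\big(\xi+\theta(\bar z_k-x_\circ)\big)=\tfrac\nu2\|\bar z_k-x_\circ\|^2-\tfrac\nu2\|\bar z_k+\xi/\theta-x_\circ\|^2-\tfrac\lambda2D_k^2.$$
Of the other nonpositive terms we keep two: $-\frac\beta{2L}V(\bar w_k)$ and $-\frac{\theta\nu}2\|x-x_\circ\|^2$.

The first absorbs the bias. Indeed, $V(w_k)\le2V(\bar w_k)+2L^2\delta^2$ and $\frac{16}{\lambda B}\le\frac\beta{2L}$, so Lemma 4 gives
$$\mathbf E[G(x)-G_A(x)]\le\tfrac\beta{2L}\mathbf E\,V(\bar w_k)+\tfrac14L\delta^2.$$
For the second, let $z^+=(\bar z_k+\xi/\theta+\theta x)/(1+\theta)$. By convexity,
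$$(1+\theta)\|z^+-x_\circ\|^2\le\|\bar z_k+\xi/\theta-x_\circ\|^2+\theta\|x-x_\circ\|^2.$$
At each of the three fixed points $u$ we have $\mathbf E\,G_A(u)=G(u)$. Therefore
$$\begin{aligned}&\mathbf E\big[e(x)+(1+\theta)\tfrac\nu2\|z^+-x_\circ\|^2+\tfrac\lambda2D_k^2\big]\\&\qquad\le\beta e(\bar w_k)+(1-\theta-\beta)e(\bar x_k)+\tfrac\nu2\|\bar z_k-x_\circ\|^2+\tfrac14L\delta^2.\end{aligned}\tag{8}$$

Let $\Psi^+$ be $\Psi_{k+1}$ with $z^+$ in place of $\bar z_{k+1}$. Averaging over the snapshot decision gives
$$\mathbf E[(1-p)e(x)+e(\bar w_{k+1})]=\mathbf E\,e(x)+(1-p)e(\bar w_k).$$
The parameters satisfy
$$\beta+1-p=1-\tfrac\theta2,\qquad1-\theta-\beta\le(1-\tfrac\theta2)(1-p),\qquad1\le(1-\tfrac\theta2)(1+\theta).$$
So (8) implies
$$\mathbf E\big[\Psi^++\tfrac\lambda2D_k^2\big]\le(1-\tfrac\theta2)\Psi_k+\tfrac14L\delta^2.\tag{9}$$

It remains to account for the inexact step. Comparing definitions gives $\|z_{k+1}-z^+\|\le2\delta/\theta$, and hence $\|\bar z_{k+1}-z^+\|\le3\delta/\theta$. Young's inequality and $\theta\le\frac14$ yield
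$$\Psi_{k+1}\le(1+\tfrac\theta4)\Psi^++(1+\theta)\tfrac\nu2\big(1+\tfrac4\theta\big)\tfrac{9\delta^2}{\theta^2}\le(1+\tfrac\theta4)\Psi^++\tfrac{24\lambda\delta^2}\theta.$$
Together with (9), this proves the claim with additive term $25L\delta^2/\theta$. That term is at most $\theta\Delta/144$, because $Lr^2\le\Delta/900$. ∎

### 5.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Consider a phase whose starting point, possibly random, satisfies $\mathbf E[P(x_0)-P_*]\le\Delta$. We show that its output satisfies the same bound with $\Delta/2$, and we bound its expected cost. The theorem then follows by induction.

**Accuracy.** Put $\tilde P=g+R$. Lemma 1(b) gives
$$\tfrac12(P(x)-P_*)-\tfrac\Delta{16}\le\tilde P(x)-\tilde P(x_*)\le\tfrac32(P(x)-P_*)+\tfrac\Delta{16}.\tag{10}$$
Since $G\ge\tilde P$ with equality at $x_0$, we get $e(x_0)\le\frac32(P(x_0)-P_*)+\frac\Delta8$. Strong convexity of $G$ gives $\Psi_0\le\frac{13}4e(x_0)$. Hence $\mathbf E\,\Psi_0\le6\Delta$.

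Iterating Lemma 5, and separately summing it over $k$, gives
$$\mathbf E\,\Psi_K\le6\exp(-5)\Delta+\tfrac\Delta{36}\le\tfrac\Delta{12},\qquad\sum_{k<K}\mathbf E\,D_k^2\le\frac{16\Delta}\lambda.\tag{11}$$
The output $x$ is a proximal gradient step from $w_K$, so $G(x)\le G(\bar w_K)+\frac L2\|\bar w_K-w_K\|^2$. Thus $\mathbf E\,e(x)\le\Delta/8$.

By Assumption 2,
$$\tilde P(x)-\tilde P(x_*)\le e(x)+\tfrac\nu2\|x_0-x_*\|^2\le e(x)+\tfrac1{16}(P(x_0)-P_*).$$
The left inequality in (10) now gives $\mathbf E[P(x)-P_*]\le\frac\Delta8+\frac\Delta4+\frac\Delta8=\frac\Delta2$.

**Cost.** Since $q\le\kappa^{1/3}$, we have $q\le\sqrt{\kappa/q}\le K$. By (11) and the Cauchy–Schwarz inequality,
$$\sum_{k<K}\frac{\mathbf E\,D_k}r\le40(J+2)\sqrt{Kq}=O(\ell K).$$
Lemma 3 shows that the sampled lists are probed an expected $O(\ell^2K)$ times. This includes the $K$ probes needed for $\nabla g_A(w_k)$. Each takes two rounds and $O(\ell B)$ queries.

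The expected number of full gradients is $1+pK=O(1+\sqrt{\kappa/n})$. Each takes two rounds and $O(\ell n)$ queries. Since $K=O(\sqrt{\kappa/q})$ and $KB=O(\sqrt{n\kappa})$, both bounds follow. ∎

*Proof of Corollary 1.* A probe of $A$, or an evaluation of $\nabla S$, takes $\tilde O(Bd)$ operations and polylogarithmic depth. A full gradient takes $\tilde O(nd)$ operations and polylogarithmic depth.

Step (5) is a linear system with matrix $\alpha I+C^TC$, where $\alpha>0$, $C$ is $m\times d$ and $m=\tilde O(q)$. If $m<d$, the Woodbury identity reduces it to a system with matrix $\alpha I+CC^T$. Forming the smaller of the two Gram matrices costs $O(dm^{\omega-1})$ operations. A nonsingular system of order $m'$ can be solved by a Las Vegas algorithm with $\tilde O(m'^{\,\omega})$ operations in polylogarithmic depth [19].

There are $\tilde O(\sqrt{\kappa/q})$ such steps in expectation, which gives the depth. Their total cost is $\tilde O(d\sqrt\kappa\,q^{\omega-3/2})=\tilde O(d\sqrt{n\kappa})$. ∎

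### 5.5 Proof of Theorem 2

**Upper bound.** Run mS2PP with $q=\kappa^{1/3}$ and $\epsilon=1/32$, and split each round into rounds of at most $b$ queries. This adds at most $\text{work}/b$ rounds. By Markov's inequality, the output fails with probability at most $1/16$.

Within a phase, Lemma 5 gives $\mathbf E\,\Psi_k=O(\Delta)$ for all $k$. By strong convexity of $G$, the start, the output and all $y_k,w_k$ have mean squared distance $O(\Delta/\mu)$ from $x_\circ$. Every query lies within $2D_k+\delta+2\sigma$ of some $y_k$, or within $2\sigma$ of some $w_k$. By (11), the largest squared distance of a query from the initial point therefore has expectation $O(K\Delta/\mu)$.

Abort the run if it leaves a ball of radius $\Gamma\sqrt{\Delta/\mu}$, for a suitable $\Gamma=O(\sqrt K)$, or if it exceeds ten times the bound on its expected number of rounds. Each event has probability at most $1/10$. The resulting method is bounded and succeeds with probability above $2/3$.

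**Lower bound.** Take $x_0=0$ and $\Delta=P(0)-P_*$. We use random instances, so we may fix the random seed of the method. It suffices to prove three separate bounds: work $\Omega(n)$, rounds $\Omega(\kappa^{1/3})$, and work $\Omega(\sqrt{n\kappa})$.

*Work $\Omega(n)$.* Let $R=\frac\mu2\|x\|^2$. Let one uniformly random component be $\pm n\mu$ times the first coordinate of $x$, with a random sign. All other components are zero.

With at most $n/4$ queries, the nonzero component is found with probability at most $\frac14$. If it is not found, the output is independent of the sign, and no point succeeds for both signs. So the success probability is at most $\frac58<\frac23$. This also proves the second bound when $\kappa<32$, and the third when $\kappa<16n$.

*The chain.* Let $N,h\ge1$ be integers with
$$hN\le n,\qquad h\kappa\ge16nN^2.\tag{12}$$
Let $v_0,\dots,v_N$ be a uniformly random orthonormal family, and let $\tau=1/(48N^2)$. Define $R(x)=\frac\mu2\|x\|^2-\mu v_0^Tx$. For $1\le t\le N$, *link $t$* is the function
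$$x\mapsto\tfrac L4\big((v_{t-1}-v_t)^Tx-2\tau\big)_+^2.$$
Assign $h$ copies of each link to distinct, uniformly random indices. Let the remaining components be zero. Assumptions 1 and 2 hold, and $\Delta$ does not depend on the random choices.

We have $P(0)=0$ and $P\ge R\ge-\mu/2$. Evaluating $P$ at $\frac1{N+1}\sum_tv_t$ gives $P_*\le-\frac\mu{4N}$. In particular $\Delta\le\mu$, so all queries and the output have norm at most $\Gamma$.

Suppose $v_N^Tx\le\tau$, and put $\zeta=v_0^Tx-(2N+1)\tau$. The $N$ quantities $(v_{t-1}-v_t)^Tx-2\tau$ sum to at least $\zeta$. By (12) and Cauchy–Schwarz,
$$P(x)\ge4\mu N\zeta_+^2-\mu\zeta-\mu(2N+1)\tau\ge-\frac\mu{8N}\ge\frac{P_*}2.$$
Hence a successful output must satisfy $v_N^Tx>\tau$.

*An auxiliary oracle.* Consider an oracle with a *level* $t$, initially $0$. In a round at level $t$, it answers correctly for components holding links $1,\dots,t+1$, and returns zero for all others. If a copy of link $t+1$ was queried, the level increases by one after the round.

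Fix the assignment of links to indices. Whether a given query is made at level $t$, and if so the queried point $x$, depend only on $v_0,\dots,v_t$. The same holds for the output. Given these vectors, each $v_s$ with $s>t$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives
$$\Pr(|v_s^Tx|>\tau\mid v_0,\dots,v_t)\le\frac{\Gamma^2}{\tau^2(d-N)}.$$
For a method with $T$ rounds, take $d\ge N+4N(bT+1)\Gamma^2/\tau^2$. With probability at least $\frac34$, every query and the output then satisfy $|v_s^Tx|\le\tau$ for all $s$ above their level.

On this event, links $t+2,\dots,N$ vanish, together with their gradients, at all queries of level $t$. So the true and auxiliary runs coincide, and the output fails unless level $N$ has been reached. Therefore
$$\Pr(\text{success})\le\tfrac14+\Pr(\text{the auxiliary run reaches level }N).\tag{13}$$

*Rounds $\Omega(\kappa^{1/3})$.* For $\kappa\ge32$, take $N=\lfloor(\kappa/32)^{1/3}\rfloor\le n$ and $h=\lfloor n/N\rfloor$. These satisfy (12). The level increases at most once per round, so (13) forces at least $N$ rounds.

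*Work $\Omega(\sqrt{n\kappa})$.* For $\kappa\ge16n$, take $h=1$ and $N=\lfloor\sqrt{\kappa/(16n)}\rfloor\le n/4$. These also satisfy (12).

When level $t<N$ begins, the index of link $t+1$ is uniform among the $n-t\ge n/2$ indices not holding earlier links. Call the level *short* if this index occurs among the first $n/16$ queries made at that level. Each level is short with probability at most $\frac18$.

Reaching level $N$ with at most $nN/32$ queries requires at least $N/2$ short levels. By Markov's inequality this has probability at most $\frac14$, and (13) then bounds the success probability by $\frac12$. Hence the work exceeds $nN/32=\Omega(\sqrt{n\kappa})$. ∎

## References

[1] J. Konečný, J. Liu, P. Richtárik, M. Takáč. mS2GD: Mini-batch semi-stochastic gradient descent in the proximal setting. arXiv:1410.4744, 2014.

[2] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR* 18, 2018.

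[3] T. Murata, T. Suzuki. Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization. *NIPS*, 2017.

[4] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[5] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[6] M. Takáč, A. Bijral, P. Richtárik, N. Srebro. Mini-batch primal and dual methods for SVMs. *ICML*, 2013.

[7] M. Dereziński. Stochastic variance-reduced Newton: Accelerating finite-sum minimization with large batches. arXiv preprint, 2022.

[8] S. Garg, A. S. Berahas, M. Dereziński. Second-order information promotes mini-batch robustness in variance-reduced gradients. arXiv preprint, 2024.

[9] O. Axelsson, G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik* 48, 1986.

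[10] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[11] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

[12] A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. *COLT*, 2024.

[13] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

[14] J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. *COLT*, 2017.

[15] R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23, 2013.

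[16] U. Marteau-Ferey, F. Bach, A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.

[17] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 2012.

[19] E. Kaltofen, V. Pan. Processor efficient parallel solution of linear systems over an abstract field. *SPAA*, 1991.
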